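# Minimax Independence Testing for Linear Non-Gaussian Data and the Cost of Latent Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal discovery in linear non-Gaussian models repeatedly tests whether two linear mixtures of independent sources are independent. One expects a test built for this model to beat a generic test such as HSIC. We determine the possible gain, in terms of the minimax separation rate for smooth densities, in every dimension and for every number of sources. For two scalar variables with two sources, the gain is polynomial in the sample size. A third source removes it entirely: no test improves on a tuned HSIC by more than a constant factor. For vectors the gain survives, and the rate has three regimes, all faster than $n^{-1/4}$ in every fixed dimension. With one latent source, however, kernel statistics of bounded order cannot separate the hypotheses by mean and variance below the generic rate. Latent sources remain costly even when every source is bounded away from Gaussianity.

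## 1 Introduction

Methods such as DirectLiNGAM (Shimizu et al., 2011) and GIN (Xie et al., 2020) reduce causal discovery to independence tests between linear mixtures. Li et al. asked whether these tests can exploit the model. They showed that two such mixtures of non-Gaussian sources are independent once a conditional mean and a conditional variance are constant. Their resulting test, LiNGIC, has higher power than HSIC in simulations.

A population characterization does not say how weak a dependence can be detected from $n$ observations. Without structure the answer is known. For densities of smoothness $s$ on $\mathbb R^d$, the smallest detectable $L^2$ dependence has order $n^{-2s/(4s+d)}$, and HSIC attains it (Li & Yuan, 2019; Albert et al., 2022).

We find the corresponding rate for linear mixtures. Let $X\in\mathbb R^p$ and $Y\in\mathbb R^q$, with $p\ge q$, $d=p+q$ and $s>1/2$. The rate is $n^{-r+o(1)}$, where $r$ is as follows.

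| Model | Exponent $r$ |
|---|---|
| $d$ sources | $2s/(4s+1)$ |
| any fixed number $m>d$ of sources | $s/(2s+1)$ |
| no bound on the number of sources | $\min\{s/(2s+1),\ (4s+p)/(8s+4p)\}$ |
| no structure (previously known) | $2s/(4s+d)$ |

The paper has three main results.

- We prove the first three rows. One test attains all of them up to logarithms, and it has finite-sample level for every independent pair. For scalars with at least three sources, the rate equals the unstructured rate up to a constant.
- We prove a barrier at the unstructured rate for all statistics of bounded order, including HSIC and LiNGIC, as soon as there are $d+1$ sources.
- For scalar mixtures of uniformly skewed sources, we show that two sources give a nearly parametric rate, while five can bring the exponent arbitrarily close to the unstructured one.

## 2 Background

**Problem Definition.** We observe $n$ independent copies of $W=(X,Y)$, with law $P$, density $f$ and marginal densities $f_X,f_Y$. Write $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$, $\hat g(\xi)=\int e^{i\xi\cdot w}g(w)\,dw$ and $\|g\|_{(s)}^2=\int\langle\xi\rangle^{2s}|\hat g|^2$. A hat on a random vector denotes its characteristic function (c.f.).

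Fix $s>1/2$, $\alpha\in(0,1/3)$ and a sufficiently large radius $R\ge R_0(s,p,q)$. Let $\mathcal P$ consist of the laws satisfying
$$\mathbb Ee^{|W|/R}\le R,\qquad \|g\|_\infty\le R\ \text{ and }\ \|g\|_{(s)}^2\le R\quad\text{for } g=f,f_X,f_Y.$$

We measure dependence by $\delta(P)=\|f-f_X\otimes f_Y\|_2$. For $\mathcal C\subseteq\mathcal P$, the **minimax separation** $\rho_n(\mathcal C)$ is the infimum of all $\rho$ for which some test has both error probabilities at most $\alpha$ in the problem
$$\mathcal H_0:\ P\in\mathcal C,\ \delta(P)=0\qquad\text{versus}\qquad\mathcal H_1:\ P\in\mathcal C,\ \delta(P)\ge\rho .$$

**Linear Mixtures.** Let $\mathcal L_m$ consist of the laws in $\mathcal P$ that have a representation
$$W=\sum_j A_j\varepsilon_j,\qquad A_j\in\mathbb R^d\setminus\{0\},$$
with at most $m$ independent real sources $\varepsilon_j$. Put $\mathcal L_\infty=\bigcup_m\mathcal L_m$. A density requires at least $d$ sources, and we call any further ones latent. Individual sources need not have densities. Gaussian sources are allowed, but forbidding them does not change Theorem 4.1.

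**Notation.** Let $\phi,\phi_X,\phi_Y$ be the c.f.s of $W,X,Y$. For $\xi=(u,v)$ put $\Delta(\xi)=\phi(u,v)-\phi_X(u)\phi_Y(v)$, so that $\|\Delta\|_2=(2\pi)^{d/2}\delta(P)$. Let $B_N$ be the ball of radius $N$. Since $\langle\xi\rangle\le\langle u\rangle\langle v\rangle$,
$$\|\Delta\|_{L^2(B_N^c)}\le CN^{-s}.\tag{1}$$
Throughout, $n$ is large, $\ell=\log n$, and the constants $c,C>0$ depend only on fixed parameters.

## 3 Motivation

This section is heuristic. By (1), only frequencies up to some $N$ matter. An arbitrary signal in $M$ coordinates is detectable at squared norm $\sqrt M/n$. A signal from a known list of $e^H$ candidates is detectable at squared norm $H/n$. The unstructured problem has $M=N^d$.

With $d$ sources, $f$ is a product in suitable coordinates. Its spectrum concentrates on a set of volume about $N$, so the threshold is $\sqrt N/n$.

With three sources in the plane, the c.f. looks like $\hat\varepsilon_1(u)\hat\varepsilon_2(v)\hat\varepsilon_0(u+v)$. Let each source oscillate in its own frequency band, and arrange that the oscillations survive mixing only when all three act together. The signal then fills a square of $N^2$ frequencies and is specified by about $N$ signs. Both methods need squared norm $N/n$, so the structure is useless.

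In higher dimension the list method still needs only $N/n$, which beats $N^{d/2}/n$. Finally, an unbounded number of weak sources can imitate a sparse signal, and this produces the third exponent.

## 4 Method

We first state the results. We then construct the test and prove the upper bounds of Theorem 4.1. The remaining proofs are in the appendix.

### 4.1 Characterization of the Minimax Rates

Set
$$r_1=\frac{2s}{4s+1},\qquad r_2=\frac{s}{2s+1},\qquad r_3=\min\Big\{r_2,\ \frac{4s+p}{8s+4p}\Big\}.$$
All three exceed $1/4$.

**Theorem 4.1** (Minimax rates). *For all large $n$:*

(i) $c\,n^{-r_1}\le\rho_n(\mathcal L_d)\le n^{-r_1}\ell^C$.

(ii) $c\,n^{-r_2}\le\rho_n(\mathcal L_m)\le n^{-r_2}\ell^C$ *for every fixed $m>d$.*

(iii) $n^{-r_3-o(1)}\le\rho_n(\mathcal L_\infty)\le n^{-r_3}\ell^C$.

(iv) *If $p=q=1$ and $3\le m\le\infty$, then $\rho_n(\mathcal L_m)\asymp\rho_n(\mathcal P)\asymp n^{-r_2}$.*

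*A single test, which uses neither $s$ nor $m$, attains the upper bounds in (i)–(iii). It has level $\alpha$ for every independent pair, whether or not its law is in $\mathcal P$.*

The Gaussian-kernel HSIC test with bandwidth $n^{-1/(2s+1)}$ attains the rate in (iv) (Albert et al., 2022, Corollary 2; see Kim et al., 2022, for permutation calibration). It is therefore already rate-optimal for smooth scalar mixtures of three or more sources.

For $d\ge3$, all three exponents exceed the unstructured one. The next result limits how this gain can be obtained. A statistic has **order $D$** if it is a sum of square-integrable functions that each depend on at most $D$ observations. HSIC and LiNGIC, with any nonrandom kernels, have order four.

**Theorem 4.2** (Barrier for low-order statistics). *Let $P_0=\mathcal N(0,I_d)$. For every $t>0$ there is $c>0$ with the following property. For large $n$ and every $1\le D\le n$, there is a prior on*
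$$\big\{P\in\mathcal L_{d+1}:\ \delta(P)\ge c\,(nD^{d/2-1})^{-2s/(4s+d)}\big\}$$
*under which every statistic $T$ of order $D$ satisfies*
$$|\mathbb E_{\rm prior}\mathbb E_PT-\mathbb E_{P_0}T|\le t\,(\mathrm{Var}_{P_0}T)^{1/2}.$$

The hard instances for these theorems contain sources close to Gaussian, so one may ask whether quantitative non-Gaussianity removes the difficulty. Let $\mathcal L_m^{c_*}$ be defined like $\mathcal L_m$, with every source required to have absolute skewness at least $c_*$.

**Theorem 4.3** (Uniformly non-Gaussian sources). *Let $p=q=1$.*

(a) *If $s\ge1$, then $\rho_n(\mathcal L_2^{c_*})\le Cn^{-1/2}\log n$ for every fixed $c_*>0$.*

(b) *For every $\tau>0$ there is $c_*>0$ such that $\rho_n(\mathcal L_5^{c_*})\ge n^{-r_2-\tau}$ for all large $n$.*

The alternatives in (b) use five fixed, distinct directions. Their standardized sources have uniformly bounded exponential moments.

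### 4.2 Derivation of the Statistics

We need a short list that approximates every linear mixture with small *relative* error in the Fourier domain. The proof is in Appendix A.

**Lemma 4.4.** *For $1\le N,K\le n$ there is a set $\mathcal F_{N,K}$ of bounded measurable functions on $B_N$, with $\log|\mathcal F_{N,K}|\le C(N+K)\ell^{10}$, such that every $P\in\mathcal L_\infty$ has some $\tilde\phi\in\mathcal F_{N,K}$ with*
$$|\tilde\phi(\xi)-\phi(\xi)|\le K^{-1/2}|\phi(\xi)|+n^{-d-1}\qquad(\xi\in B_N).$$
*If $P$ has at most $\ell$ sources, the first term on the right can be omitted.*

Split the sample into disjoint pairs. To a pair $(X,Y),(X',Y')$ associate
$$\Theta(u,v)=\tfrac12\big(e^{iu\cdot X}-e^{iu\cdot X'}\big)\big(e^{iv\cdot Y}-e^{iv\cdot Y'}\big),$$
so that $\mathbb E\Theta=\Delta$. A *block* consists of $2n_0$ pairs. Let $\bar\Theta$ and $\bar\Theta'$ be the averages over its two halves.

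For a bounded set $\Omega$, write $\langle g,g'\rangle_\Omega=\mathrm{Re}\int_\Omega g\,\overline{g'}$. We use **quadratic statistics** $\langle\bar\Theta,\bar\Theta'\rangle_\Omega$ and **linear statistics** $\langle\bar\Theta,g\rangle_\Omega$.

**The test.** Take a finite collection of such statistics, each with a cost $H\ge0$, such that $\sum e^{-H}\le1$. For a statistic of cost $H$, cut the sample into $b=\lceil32(H+\log(1/\alpha))\rceil$ blocks with $n_0=\lfloor n/(4b)\rfloor$. Ignore the statistic if $n_0=0$. Reject when some statistic is strictly positive on at least three quarters of its blocks.

**The collection.** Let $N,M,K$ range over the powers of two in $[1,n]$. For a $d\times d$ matrix $A$ with columns $A_j$, put $w_A(\xi)=\prod_j\langle A_j\cdot\xi\rangle$. We include:

1. the quadratic statistics on $\Omega_M=\{\langle u\rangle\langle v\rangle\le M\}$;
2. the quadratic statistics on $\{\xi\in B_N:w_A(\xi)\le2N\}$, for all $A$ with entries in $n^{-2}\mathbb Z\cap[-n,n]$;
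3. the linear statistics on $B_N\setminus\Omega_M$ with $g(u,v)=\tilde\phi(u,v)-\tilde\phi(u,0)\tilde\phi(0,v)$, for all $\tilde\phi\in\mathcal F_{N,K}$.

The first two kinds receive cost $C\ell$, and the third receives cost $C(N+K)\ell^{10}$. Like LiNGIC, the first kind pairs rich features of either variable with few features of the other.

### 4.3 Level and Power

**Lemma 4.5.** *For any collection, the test has level $\alpha$ under every independent pair. There is $C_0$ such that it has power at least $1-\alpha$ at $P\in\mathcal P$ whenever the collection contains either*

(Q) *a quadratic statistic with $\|\Delta\|_\Omega^2\ge C_0(1+H)(1+|\Omega|^{1/2})/n$, or*

(L) *a linear statistic with $\|g-\Delta\|_\Omega\le\frac12\|\Delta\|_\Omega$ and $\|\Delta\|_\Omega^2\ge C_0(1+H)/n$.*

*Proof.* Under independence, exchanging $Y$ and $Y'$ preserves the law of a pair and changes the sign of $\Theta$. Each statistic is therefore positive on a block with probability at most $1/2$. By Hoeffding's inequality it causes rejection with probability at most $e^{-b/8}\le\alpha e^{-H}$. Summing gives the level.

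Now let $P\in\mathcal P$. Each of the four terms of $\langle\Theta,g\rangle_\Omega$ evaluates a Fourier transform of $g1_\Omega$ at a random point with bounded density. Plancherel's theorem gives $\mathbb E\langle\Theta,g\rangle_\Omega^2\le C\|g\|_\Omega^2$.

In case (L), the statistic thus has mean at least $\|\Delta\|_\Omega^2/2$ and variance at most $C\|\Delta\|_\Omega^2/n_0$. In case (Q), apply the same bound conditionally on $\bar\Theta'$ and use $|\Theta|\le2$. The mean is $\|\Delta\|_\Omega^2$ and the variance is at most $C(\|\Delta\|_\Omega^2/n_0+|\Omega|/n_0^2)$.

Since $\|\Delta\|_2\le C$, either condition with large $C_0$ forces $n_0\ge n/(8b)\ge1$. By Chebyshev's inequality the statistic is positive on each block with probability at least $7/8$. The probability of accepting is then at most $e^{-b/32}\le\alpha$. $\square$

*Proof of the upper bounds in Theorem 4.1.*

**(iv)** Use only the quadratic statistic on $B_N$, with $H=0$ and $N=n^{1/(2s+1)}$. By (1), condition (Q) holds once $\delta(P)^2\ge C(N^{-2s}+N/n)$.

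**(ii)** Take $N\asymp n^{1/(2s+1)}$ and $M=K=1$. Lemma 4.4 supplies $g$ with $\|g-\Delta\|_{B_N}\le C/n$. By (1), condition (L) holds once $\delta(P)^2\ge C(N^{-2s}+N\ell^{10}/n)$.

**(iii)** Take $N\asymp n^{1/(2s+1)}$, $M\asymp n^{1/(2s+p)}$ and $K\asymp M^{p/2}$. Then
$$N^{-2s},\qquad N/n,\qquad K/n,\qquad M^{-2s}/K$$
are all $O(n^{-2r_3})$. Suppose $\delta(P)\ge\rho:=n^{-r_3}\ell^{6}$. By (1), $\Delta$ has norm at least $\rho/3$ on $\Omega_M$ or on $\Omega=B_N\setminus\Omega_M$.

In the first case (Q) holds, because $q\le p$ gives
$$|\Omega_M|\le C\int_{\langle v\rangle\le M}(M/\langle v\rangle)^p\,dv\le CM^p\ell.$$

In the second case, Lemma 4.4 and $|\phi|\le|\Delta|+|\phi_X\phi_Y|$ give a function $g$ with
$$|g-\Delta|\le K^{-1/2}\big(|\Delta|+4|\phi_X\phi_Y|\big)+Cn^{-d-1}.$$
Smoothness of the two marginals gives $\|\phi_X\phi_Y\|_\Omega\le RM^{-s}$. Hence $\|g-\Delta\|_\Omega\le\frac12\|\Delta\|_\Omega$, and (L) holds.

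**(i)** Write $W=\mathbb EW+A\varepsilon$ with $d$ standardized sources. The tail condition bounds $\|A\|$. Also
$$\tfrac12\le\mathbb P(|\varepsilon|^2\le2d)\le CR\,|\det A|,$$
so $\|A^{-1}\|\le C$. Substitute $t=A^\top\xi$ in $\|f\|_{(s)}^2\le R$, and use $|\hat\varepsilon_j|\ge1/2$ on $[-1,1]$. This gives
$$\int\langle t\rangle^{2s}|\hat\varepsilon_j(t)|^2dt\le C\quad\text{for every } j.\tag{2}$$
Consequently $\int w_A^{2s}|\phi|^2\le C$.

By the Cauchy–Binet formula, the first $p$ rows of $A$ contain a $p\times p$ submatrix whose determinant is bounded away from zero. The last $q$ rows contain such a $q\times q$ submatrix. Let $A'$ be block diagonal with these two blocks. Bounding the unused factors of $\phi_X$ and $\phi_Y$ by one gives $\int w_{A'}^{2s}|\phi_X\phi_Y|^2\le C$.

Therefore $\Delta$ has norm $O(N^{-s})$ outside the union of $B_N\cap\{w_A\le N\}$ and $B_N\cap\{w_{A'}\le N\}$. After rounding the matrices, each of these sets lies in a set of the second kind, with volume $O(N\ell^{d-1})$. Take $N\asymp n^{2/(4s+1)}$. If $\delta(P)\ge n^{-r_1}\ell^C$, one of the two sets satisfies (Q). $\square$

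## 5 Related Works

The characterization of Li et al. builds on the regression theorems of Kagan et al. (1973). Li et al. derive limit laws for their statistic but no separation rate. Unstructured minimax rates are due to Li & Yuan (2019), Berrett et al. (2021), Albert et al. (2022) and Kim et al. (2022), following Ingster (1993). Ramdas et al. (2016) prove lower bounds for detecting cross-covariance in Gaussian data, using a rank-one prior.

For density estimation, Samarov & Tsybakov (2004) obtain the one-dimensional rate with $d$ sources. Amato et al. (2010) treat fewer than $d$ sources observed in Gaussian noise. Anderson et al. (2014) use Poisson sources in a lower bound for recovering an overcomplete mixing matrix. We know of no earlier minimax rate for independence testing within the linear mixture model.

Several of our tools are borrowed. The quadratic statistic uses the sample splitting of Shekhar et al. (2023), and the vote over blocks is the median-of-means device. Lemma 4.4 combines dissociated sets, as in Chang (2002), with Maurey's sampling argument (Pisier, 1981). Diakonikolas et al. (2016) compress discrete independent sums in the Fourier domain. Our lower bounds use Ingster's second-moment method, with a signal resembling the spiked tensors of Richard & Montanari (2014). Theorem 4.2 uses the low-degree method (Kunisky et al., 2019) in the samplewise form of Brennan et al. (2021).

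## 6 Application in Causal Discovery

The three-source instances are ordinary confounded causal models. In Appendix B.3, choose the $X$-axis along $(0,1,-1)$ and the $Y$-axis along $(2,-1,-1)$. The alternatives become
$$X=U+e_X,\qquad Y=-\tfrac1{\sqrt3}X+\tfrac2{\sqrt3}U+e_Y,$$
with independent non-Gaussian $U,e_X,e_Y$.

Consider any algorithm that reports no connection with probability at least $1-\alpha$ on independent pairs. With probability greater than $\alpha$, it also reports no connection in one of these models, although $\delta(P)\ge cn^{-r_2}$. Without the confounder, dependence of size $n^{-r_1}\ell^C$ is always detectable. A single hidden variable therefore changes the exponent for deciding whether two variables are connected at all.

## 7 Conclusion and Discussion

The value of linear structure for independence testing depends on the number of sources. For scalars, the worst-case advantage disappears at three sources. For vectors, the exponent stays above $1/4$ however many sources there are. These are worst-case statements, and they are compatible with the gains of LiNGIC on particular noise families.

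The results have limits. They assume exponential tails and $s>1/2$. Constants and logarithmic factors may depend on the dimension, and Theorem 4.1(iii) leaves a factor $n^{o(1)}$ open. The list search takes superpolynomial time. Theorem 4.2 is evidence that this is unavoidable, but it is not a lower bound for all efficient algorithms.

# Appendix

**Organization of Appendices**

- Section A: Proof of Lemma 4.4.
- Section B: Lower bounds with few sources, and Theorem 4.2.
- Section C: The lower bound with many sources.
- Section D: Proof of Theorem 4.3.

## A Proof of Lemma 4.4

We show that a suitable $\tilde\phi$ can be rebuilt from $O((N+K)\ell^{10})$ bits, by a rule that does not depend on $P$. Put $\tau=n^{-d-2}$. Write $W=\mathbb EW+\sum_jZ_j$, where $Z_j=A_j(\varepsilon_j-\mathbb E\varepsilon_j)$ has c.f. $\phi_j$.

**Step 1: one source.** By Jensen's inequality, $\mathbb Ee^{|Z_j|/R}\le\mathbb Ee^{|W-\mathbb EW|/R}\le C$. Thus $\phi_j(\xi)=g(e\cdot\xi)$, where $e$ is a unit vector and $g$ is analytic and bounded by $C$ in the strip $|\mathrm{Im}\,t|<1/R$.

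Cover $[-2N,2N]$ by $O(N)$ intervals of radius $1/(2R)$. On each interval, store a Taylor polynomial of degree $O(\ell)$ with $O(\ell)$ bits per coefficient. Store $e$ with $O(\ell)$ bits. This describes $\phi_j$ within $\tau$ on $B_N$ using $O(N\ell^2)$ bits. Storing every factor and $\mathbb EW$ proves the assertion for at most $\ell$ sources.

**Step 2: the large spectrum.** Since $\phi$ is $C$-Lipschitz, it suffices to work on the grid $\tau\mathbb Z^d\cap B_N$ and extend by rounding toward zero. Let $S$ be the set of grid points with $|\phi|\ge\tau$.

Choose a maximal set $\{\lambda_1,\dots,\lambda_r\}\subseteq S$ whose $2^r$ subset sums are distinct. Counting grid points gives $2^r\le(2rN/\tau+1)^d$, so $r\le C\ell$. By maximality, every point of $S$ has the form $\sum_ic_i\lambda_i$ with $c\in\{0,\pm1\}^r$.

Store the $\lambda_i$. For each grid point $\xi$ of this form, let $c(\xi)$ be its lexicographically first representation. At all other grid points set $\tilde\phi=0$, with error at most $\tau$.

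**Step 3: few sources are heavy.** Let $U_{ji}\in(-\pi,\pi]$ be $\lambda_i\cdot Z_j-\arg\phi_j(\lambda_i)$, reduced modulo $2\pi$. Since $x^2\le5(1-\cos x)$ on this interval,
$$\sum_j\mathbb EU_{ji}^2\le5\sum_j\big(1-|\phi_j(\lambda_i)|\big)\le-5\log|\phi(\lambda_i)|\le C\ell .$$
Put $T_j=U_j-\mathbb EU_j\in[-2\pi,2\pi]^r$ and $t_j=\frac r2\mathbb E|T_j|^2$. Then $\sum_jt_j\le C\ell^3$. Because $c=c(\xi)$ is an integer vector,
$$\phi_j(\xi)=e^{ic\cdot\beta_j}\,\mathbb Ee^{ic\cdot T_j}$$
for some $\beta_j\in\mathbb R^r$ that does not depend on $\xi$.

Call $j$ heavy if $t_j>1/2$, and light otherwise. There are $O(\ell^3)$ heavy sources. By Step 1, their product can be stored within $O(\ell^3\tau)$ using $O(N\ell^5)$ bits.

**Step 4: sampling the light sources.** The remaining factor of $\phi$, including $e^{i\xi\cdot\mathbb EW}$, equals $e^{\Psi(c(\xi))}$, where
$$\Psi(c)=ic\cdot\beta+\sum_{j\text{ light}}\log\mathbb Ee^{ic\cdot T_j},\qquad\beta\in[0,2\pi)^r .$$
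For $x\ne0$ define
$$h_x(c)=\frac{e^{ic\cdot x}-1-ic\cdot x}{r|x|^2/2}=-\frac2r\Big(\frac{c\cdot x}{|x|}\Big)^2\int_0^1(1-t)e^{itc\cdot x}dt .$$
Then $|h_x(c)|\le1$. If $t_j>0$, let $x_1,x_2,\dots$ be independent draws from the law of $T_j$ reweighted by $|T_j|^2$. We have $\mathbb Ee^{ic\cdot T_j}=1+t_j\mathbb Eh_{x_1}(c)$. For light $j$ this gives
$$\log\mathbb Ee^{ic\cdot T_j}=\sum_{k\ge1}\frac{(-1)^{k-1}t_j^k}{k}\,\mathbb E\big[h_{x_1}(c)\cdots h_{x_k}(c)\big].$$

Summed over light $j$, the absolute weights total $O(\ell^3)$. Those with $k>C\ell$ total at most $\tau$. Up to error $\tau$, the sum in $\Psi$ is therefore the mean of a random function bounded by $C\ell^3$. This function is either zero or $\pm C\ell^3$ times a product of $O(\ell)$ functions $h_x$.

Draw $\lceil C'K\ell^7\rceil$ independent copies. By Hoeffding's inequality and a union bound over the $3^r$ values of $c$, some realization of their average is within $K^{-1/2}/4$ of the mean for every $c$.

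By the integral formula, $h_x(c)$ is Lipschitz in $(|x|,x/|x|)$, with a constant polynomial in $r$. Each copy can thus be stored within $\tau$ using $O(\ell^3)$ bits. After storing $\beta$ as well, we obtain $\tilde\Psi$ with $|\tilde\Psi-\Psi|\le K^{-1/2}/2$ from $O(K\ell^{10})$ bits. Hence
$$|e^{\tilde\Psi}-e^\Psi|\le K^{-1/2}|e^\Psi|.$$
Multiplying by the stored heavy product gives $|\tilde\phi-\phi|\le K^{-1/2}|\phi|+O(\ell^3\tau)$. $\square$

## B Lower Bounds with Few Sources

Let $\gamma$ be the standard Gaussian density on the space under discussion, and $\langle\cdot,\cdot\rangle_\gamma$ the inner product of $L^2(\gamma)$. A quantity is **negligible** if it is $O(n^{-A})$ for every $A$. A negligible trigonometric polynomial has polynomially bounded frequencies and a negligible sum of absolute coefficients.

### B.1 A Second-Moment Lemma

Since $\alpha<1/3$, a lower bound follows once the null sample law is within $L^1$ distance $1/2$ of a mixture of alternative sample laws.

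**Lemma B.1.** *Let $f_*$ and $f_\sigma$ be densities bounded below by $\gamma/2$, where $\sigma$ is random with finitely many values. Suppose that*
$$f_\sigma-f_*=\gamma(F_\sigma+\tilde F_\sigma)+e_\sigma$$
*for real functions satisfying, uniformly in $\sigma$,*
$$\|F_\sigma\|_\gamma=o(1),\qquad\|\tilde F_\sigma\|_\gamma^2=o(1/n),\qquad\|e_\sigma\|_1=o(1/n).$$
*Then, with $\sigma'$ an independent copy of $\sigma$,*
$$\limsup_n\|\mathbb Ef_\sigma^{\otimes n}-f_*^{\otimes n}\|_1^2\le\limsup_n\mathbb E\big[e^{4n|\langle F_\sigma,F_{\sigma'}\rangle_\gamma|}-1\big].$$

*Proof.* By subtracting multiples of $\gamma$, we may assume that each of $\gamma F_\sigma$, $\gamma\tilde F_\sigma$ and $e_\sigma$ integrates to zero. This changes the inner products by $o(1/n)$.

Put $g=f_\sigma-\gamma\tilde F_\sigma$. Cauchy–Schwarz with respect to $f_\sigma^{\otimes n}$ gives
$$\|g^{\otimes n}-f_\sigma^{\otimes n}\|_1^2\le(1+2\|\tilde F_\sigma\|_\gamma^2)^n-1=o(1).$$
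In particular $\|g\|_1^n=1+o(1)$. Subtracting $e_\sigma$ from $g$ changes its tensor power by at most $(\|g\|_1+\|e_\sigma\|_1)^n-\|g\|_1^n=o(1)$. We may therefore replace $f_\sigma$ by the possibly signed density $f_*+\gamma F_\sigma$.

Consider the Markov kernel that keeps a point with probability $1/2$ and otherwise redraws it from $2f_*-\gamma$. It maps $\gamma$ to $f_*$, and $\gamma(1+2F_\sigma)$ to $f_*+\gamma F_\sigma$. Markov kernels contract the $L^1$ norm of signed measures. So the squared distance is at most
$$\Big\|\mathbb E\prod_{i\le n}\big(1+2F_\sigma(w_i)\big)-1\Big\|^2_{L^2(\gamma^{\otimes n})}=\mathbb E\big(1+4\langle F_\sigma,F_{\sigma'}\rangle_\gamma\big)^n-1.\qquad\square$$

### B.2 Sources That Oscillate Only Jointly

Fix $k\ge1$ and a large integer $L\ge k$. Let $J$ be an integer with $n^c\le J\le n$. Let $\kappa_0\le\kappa\le n$, where $\kappa_0$ is a large constant. Define
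$$N=\kappa J,\qquad\eta^{k+1}=N^{-s}J^{-k/2},$$
$$I_j=\{3^jLJ+1,\dots,3^jLJ+J\}\quad(1\le j\le k),\qquad I_0=-(I_1+\dots+I_k).$$
Every $a\in I:=I_0\times\dots\times I_k$ satisfies $a=LJa^\circ+O_k(J)$, where $a^\circ=(-\sum_{j=1}^k3^j,\,3,\dots,3^k)$.

For independent uniform signs $\sigma_{j,a}$, put
$$g_j(x)=2\eta\sum_{a\in I_j}\sigma_{j,a}\cos(\kappa ax).$$
Apply Hoeffding's inequality on a grid of $O(J^2)$ points in one period. With probability tending to one,
$$\max_j\|g_j\|_\infty\le C\eta\sqrt{J\log J}\le CJ^{-(2s-1)/(2k+2)}\sqrt{\log J}.$$
The right side is $O(n^{-c})$ because $s>1/2$. We condition $\sigma$ on this event.

Let $\varepsilon_0,\dots,\varepsilon_k$ be independent, with densities proportional to $\gamma(1+g_j)$. The normalizing constants differ negligibly from one. For $a\in\mathbb R^{k+1}$ write $\Sigma a=\sum_ja_j$. Let $\Pi$ be the orthogonal projection onto $E=\{z:\Sigma z=0\}$, and put $Z=\Pi\varepsilon$. This is a $k$-dimensional mixture of $k+1$ sources.

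**Lemma B.2.** *Let $\theta(t)=e^{-\kappa^2t^2/(2k+2)}$, $\sigma_a=\prod_j\sigma_{j,a_j}$, and*
$$F_\sigma(z)=2\eta^{k+1}\sum_{a\in I}\sigma_a\,\theta(\Sigma a)\cos(\kappa a\cdot z).$$

(a) *The ratio $f_Z/\gamma$ is uniformly $1+O(n^{-c})$. It equals $1+F_\sigma$ plus a negligible trigonometric polynomial.*

(b) *$\|\gamma F_\sigma\|_2\asymp N^{-s}$, and $\|\gamma F_\sigma\|_{(t)}\le CN^{t-s}$ for $0\le t\le s$.*

(c) *For every integer $r\ge1$, $\ \mathbb E|\langle F_\sigma,F_{\sigma'}\rangle_\gamma|^r\le(Cr^{k/2}N^{-2s}J^{-k/2})^r$.*

*The constants do not depend on $\kappa$.*

*Proof.* (a) Up to normalization,
$$\frac{f_Z}{\gamma}(z)=\int\prod_j\Big(1+g_j\big(z_j+t/\sqrt{k+1}\big)\Big)\gamma(t)\,dt,$$
which gives the uniform bound. Expanding the product gives multiples of $\theta(\Sigma a)e^{i\kappa a\cdot z}$, where $a_j\in e_jI_j$ and $e_j\in\{0,\pm1\}$. Here
$$\Big|\Sigma a-LJ\sum_{j\ge1}(e_j-e_0)3^j\Big|\le2kJ.$$
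By uniqueness of balanced ternary expansions, the sum over $j$ vanishes only if all $e_j$ equal $e_0$. These terms give $1+F_\sigma$. All other terms have $|\Sigma a|\ge J$ and are negligible.

(b) Gaussian integration gives, up to a negligible error,
$$\langle F_\sigma,F_{\sigma'}\rangle_\gamma=2N^{-2s}J^{-k}\sum_{t\in\mathbb Z,\ b\in\mathbb Z^{k+1}}w_{t,b}\,S_{t,b},\tag{3}$$
where
$$w_{t,b}=\theta(t)\,\theta(t+\Sigma b)\,e^{-\kappa^2|\Pi b|^2/2},\qquad S_{t,b}=\sum_{a,\,a+b\in I,\ \Sigma a=t}\sigma_a\sigma'_{a+b}.$$
Each $S_{t,b}$ has at most $J^k$ terms, and $S_{0,0}=J^k$ when $\sigma=\sigma'$. The same formula computes a constant multiple of $\|\gamma F_\sigma\|_2^2$, with $|\Pi b|^2/4$ in place of $|\Pi b|^2/2$.

In both cases $-\log w_{t,b}$ is $\kappa^2$ times a positive definite form in $(t,b)$. For large $\kappa_0$, the weights other than $w_{0,0}=1$ therefore sum to at most $1/2$. This gives the $L^2$ estimate. The Fourier transform of $\gamma F_\sigma$ consists of Gaussian bumps centred in $B_{CN}$, which gives the Sobolev estimate.

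(c) First take unconditioned signs, and fix those with $j=0$. Then $S_{t,b}$ is a multilinear polynomial of degree $k$ in the independent signs $\sigma_{j,a}\sigma'_{j,a+b_j}$. Its $L^2$ norm is at most $J^{k/2}$. Bonami's inequality (1970) states that such a polynomial satisfies $\|S\|_r\le(r-1)^{k/2}\|S\|_2$ for $r\ge2$. Now apply Minkowski's inequality to (3). Conditioning multiplies each absolute moment by at most two. $\square$

### B.3 Lower Bounds in Theorem 4.1(i), (ii), (iv)

Let $k\le d$ and $\kappa=\kappa_0$. Embed $E$ isometrically in $\mathbb R^p\times\mathbb R^q$ so that both components of $a^\circ$ are nonzero. Let $P_\sigma$ be the law of $Z$ plus an independent standard Gaussian vector on $E^\perp$.

For large $L$, both components of every frequency of $F_\sigma$ have norm at least $cN$. Integrating out either variable thus makes $F_\sigma$ negligible. So the marginals of $P_\sigma$ are standard Gaussian up to negligible terms, and Lemma B.2 gives
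$$P_\sigma\in\mathcal L_{d+1},\qquad\delta(P_\sigma)\asymp N^{-s}.$$
When $k=1$, the two sources of $Z$ are collinear and can be merged, so $P_\sigma\in\mathcal L_d$.

Take $f_*=\gamma$ and put $x=nN^{-2s}J^{-k/2}$. For $k\le2$, Lemma B.2(c) and $r!\ge(r/e)^r$ give
$$\mathbb E\big[e^{4n|\langle F_\sigma,F_{\sigma'}\rangle_\gamma|}-1\big]\le\sum_{r\ge1}(Cx)^r.\tag{4}$$
Choose $J=\lceil C_1n^{2/(4s+k)}\rceil$ with $C_1$ large. Then (4) is less than $1/8$, so Lemma B.1 applies, while $\delta(P_\sigma)\asymp n^{-2s/(4s+k)}$. The case $k=1$ proves (i). The case $k=2$ proves (ii) and (iv), and also gives $\rho_n(\mathcal L_\infty)\ge cn^{-r_2}$. $\square$

To exclude Gaussian sources, here or in Appendix C, add to each source an arbitrarily small multiple of an independent random sign. The result is non-Gaussian by Cramér's theorem, which says that independent summands of a Gaussian variable are Gaussian. The finitely many densities change arbitrarily little in $L^1$ and $L^2$, and they remain in $\mathcal P$. The null stays independent, because each of its sources enters only $X$ or only $Y$.

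### B.4 Proof of Theorem 4.2

Use the same prior with $k=d$. Put $G_\sigma=f_\sigma/\gamma-1$, which has mean zero and differs negligibly from $F_\sigma$. The likelihood ratio of the mixture is
$$\sum_{S\subseteq\{1,\dots,n\}}\mathbb E_\sigma\prod_{i\in S}G_\sigma(w_i).$$
Its summands are orthogonal under $P_0$. Those with $|S|>D$ are orthogonal to every statistic of order $D$. By Cauchy–Schwarz and Lemma B.2(c),
$$\begin{aligned}|\mathbb E_{\rm prior}\mathbb E_PT-\mathbb E_{P_0}T|^2&\le\mathrm{Var}_{P_0}T\,\sum_{r=1}^D\binom nr\mathbb E\langle G_\sigma,G_{\sigma'}\rangle_\gamma^r\\&\le\mathrm{Var}_{P_0}T\,\sum_{r\ge1}\big(CxD^{d/2-1}\big)^r.\end{aligned}$$
Take $J=\lceil C_1(nD^{d/2-1})^{2/(4s+d)}\rceil$. For large $C_1$ the last sum is at most $t^2$, and $\delta(P_\sigma)\asymp J^{-s}$ has the stated order. $\square$

## C The Lower Bound with Many Sources

It remains to prove the bound with exponent $(4s+p)/(8s+4p)$. We may take $q=1$, since independent Gaussian coordinates can be appended to $Y$. We let $X$ oscillate under both hypotheses, and then add many weak sources whose effect cancels at low frequencies.

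Fix a small $\tau>0$ and an integer $D\ge3/\tau$. Use Appendix B.2 with one fixed admissible $\sigma$ and
$$k=p,\qquad h=n^{-\tau},\qquad\kappa=2\pi/h,\qquad J\asymp n^{1/(2s+p)},\qquad K=J^{p/2},$$
where $J$ is a perfect square. Then
$$N^{-2s}K^{-2}=O(h^{2s}/n).\tag{5}$$

Identify $E$ with $\mathbb R^p$, and let $W_0=(Z,G)$ with an independent $G\sim\mathcal N(0,1)$. Put $\Gamma=\{a\in I:\Sigma a=0\}$. Since $\kappa$ grows like a power of $n$, the terms with $\Sigma a\ne0$ are negligible. Up to negligible terms, $W_0$ has density
$$\gamma(z,y)\sum_{a\in\{0\}\cup\Gamma\cup(-\Gamma)}\psi_ae^{i\kappa a\cdot z},\qquad\psi_0=1,\quad\psi_{\pm a}=\sigma_aN^{-s}J^{-p/2}.\tag{6}$$
Write $\bar a=2\pi(a_1,\dots,a_p,0)$. As $a$ ranges over $\Gamma$, the vector $(a_1,\dots,a_p)$ meets each residue class modulo $J$ exactly once.

### C.1 The Compensating Sources

**Lemma C.1.** *Every vector sufficiently close to the first $D$ moments of $\mathcal N(0,1)$ is the moment vector of a finitely supported law on $\mathbb Q$.*

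*Proof.* Otherwise the Gaussian moment vector is not interior to the convex hull of $\{(x,\dots,x^D):x\in\mathbb Q\}$. A separating hyperplane then gives a nonzero nonnegative polynomial with nonpositive Gaussian mean, which is impossible. $\square$

For functions of $\zeta\in\mathbb R^{p+1}$, write $\equiv$ when their derivatives of order at most $D$ at zero agree up to negligible errors.

**Lemma C.2.** *There are constants $\lambda\in(0,1/4)$ and $c_0\in(0,1)$, and a quadratic form $Q(\zeta)=Q_1(\zeta_1,\dots,\zeta_p)+Q_2(\zeta_{p+1})$, with the following properties. For every finitely supported law $\mu$ on $[0,1]^p\times\{1\}$ there is a centred linear mixture $V_\mu$ such that, for all $a\in\pm\Gamma$,*
$$\hat V_\mu(\zeta)\equiv e^{-Q(\zeta)},\qquad\hat V_\mu(\bar a+\zeta)\equiv c_0\,e^{-Q(\zeta)}e^{\lambda\hat\mu(\bar a+\zeta)}.$$
*There is also a centred linear mixture $V_*$, whose last coordinate is independent of the others, that satisfies these relations with $\hat\mu$ replaced by $0$. All these vectors satisfy $\mathbb Ee^{|V|}\le C$.*

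*Proof.* By Lemma C.1 and scaling, some finitely supported law $\nu$ on $\mathbb Z$ has the first $D$ moments of a nondegenerate $\mathcal N(0,\varsigma^2)$. Put
$$\mathcal B=\{1,\dots,D+1\}^p\times\{\pm1,\dots,\pm(D+1)\},\qquad Q(\zeta)=\frac{\varsigma^2}2\sum_{b\in\mathcal B}(b\cdot\zeta)^2.$$
The sign symmetry gives the required splitting of $Q$.

No nonzero polynomial of degree at most $D$ vanishes on $\mathcal B$. By duality, the powers $(b\cdot\zeta)^r$ span the homogeneous polynomials of each degree $r\le D$. Hence
$$\int(x\cdot\zeta)^r\,d\mu(x)=\sum_bc_{b,r}(b\cdot\zeta)^r,\qquad|c_{b,r}|\le C.$$

Choose $\omega_1,\dots,\omega_D\in C_c^\infty(\mathbb R)$ with $\int x^i\omega_r=1_{i=r}$ for $0\le i\le D$. Let $\chi_b$ have law
$$\tfrac12\nu+\tfrac12\Big(\mathcal N(0,\varsigma^2)+\sum_rt_{b,r}\,\omega_r(x)\,dx\Big).$$
Choose the $t_{b,r}$ so that, for each $r\le D$, the $r$th cumulant of $\chi_b$ is that of $\mathcal N(0,\varsigma^2)$ minus $\lambda c_{b,r}$. Moments are polynomials in cumulants, so $t_{b,r}=O(\lambda)$. For small fixed $\lambda$ this is a probability law.

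Let $V'$ be compound Poisson with c.f. $e^{\lambda(\hat\mu-1)}$. It is a finite linear mixture of Poisson sources. Put $V_\mu=V'+\sum_bb\chi_b$, with independent summands. The cumulants of $V'$ cancel through order $D$. This gives the first relation and mean zero.

For $a\in\pm\Gamma$ we have $b\cdot\bar a\in2\pi\mathbb Z$ and $|b\cdot\bar a|\ge J$. The transform of the smooth half of $\chi_b$ is negligible there, together with its derivatives. The transform of the lattice half is $2\pi$-periodic. This gives the second relation, with $c_0=2^{-|\mathcal B|}e^{-\lambda}$.

For $V_*$, take independent $\chi_b^*\sim w\nu+(1-w)\mathcal N(0,\varsigma^2)$, where $w^{|\mathcal B|}=c_0$. Let the first $p$ coordinates be $\sum_b(b_1,\dots,b_p)\chi_b^*$. Let the last be an independent Gaussian variable with c.f. $e^{-Q_2}$. $\square$

### C.2 The Hypotheses

Partition $\{0,1/J,\dots,(J-1)/J\}^p$ into $K$ cells of $K$ points each. Choose $x_i$ uniformly from cell $i$, independently. Let $\mu$ be uniform on the points $(x_i,1)$.

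Let $\mathcal E$ count the index quadruples with $x_i+x_j=x_k+x_l$ modulo $\mathbb Z^p$. At most $3K^2$ quadruples have every index repeated. For the others, fix a position whose index occurs once, together with the other three indices and their points. The required fourth point is determined, and it is selected with probability at most $1/K$. Thus $\mathbb E\mathcal E\le7K^2$. We condition $\mu$ on $\mathcal E\le14K^2$, an event of probability at least $1/2$.

Put $\iota(x,y)=(\Pi(0,x),y)$, so that $(\kappa a,0)\cdot h\iota V=\bar a\cdot V$ for $a\in E$. Let $f_\mu$ and $f_*$ be the densities of the independent sums $W_0+h\iota V_\mu$ and $W_0+h\iota V_*$. Under $f_*$, $X$ and $Y$ are independent.

Convolution does not increase supremum or Sobolev norms, and $\mathbb Ee^{h|\iota V|/R}\to1$. So all these laws lie in $\mathcal L_\infty$. By Jensen's inequality and $\mathbb EV=0$,
$$\mathbb E\gamma(w-h\iota V)\ge\gamma(w)e^{-Ch^2}.$$
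With Lemma B.2(a), this gives $f_\mu,f_*\ge\gamma/2$.

### C.3 Indistinguishability

The Taylor polynomial of $\gamma(w-y)$ in $y$ of order $D$ has $L^1(dw)$ error $O(|y|^{D+1})$. Insert it into the convolution with (6). The density of $W_0+h\iota V$ equals
$$\gamma\sum_a\psi_ae^{i\kappa a\cdot z}\,\mathcal T\big[\hat V(-\bar a+\cdot)\big]$$
up to an $L^1$ error $O(h^{D+1}J^{p/2})=o(1/n)$. Here $\mathcal T$ is a linear map from the derivatives of order at most $D$ at zero to polynomials of degree at most $D$ in $w$. It does not depend on $a$, and it is bounded uniformly in $n$. Terms with distinct $a$ are orthogonal in $L^2(\gamma)$ up to negligible errors.

In $f_\mu-f_*$, the term $a=0$ cancels by Lemma C.2. In the other terms, split $e^{\lambda\hat\mu}-1$ into $\lambda\hat\mu$ and a remainder. This gives the decomposition of Lemma B.1, with
$$F_\mu=\frac{c_0\lambda}K\sum_{j=1}^K\ \sum_{a\in\pm\Gamma}\psi_a\,e^{i\kappa a\cdot z}\,e^{-i\bar a\cdot(x_j,1)}\ \mathcal T\big[e^{-Q(\zeta)+i\zeta\cdot(x_j,1)}\big].$$

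The derivatives of the remainder at $\pm\bar a$ are $O(\max_{|\beta|\le D}|\partial^\beta\hat\mu(\bar a)|^2)$. Orthogonality of characters modulo $J$ gives
$$\sum_{a\in\Gamma}|\partial^\beta\hat\mu(\bar a)|^4\le J^pK^{-4}\mathcal E\le14.$$
Hence $\|\tilde F_\mu\|_\gamma^2\le CN^{-2s}J^{-p}=o(1/n)$ by (5).

The same orthogonality shows that only coinciding atoms contribute to $\langle F_\mu,F_{\mu'}\rangle_\gamma$, up to a negligible error. If $\mu$ and $\mu'$ share $S$ atoms, then
$$n|\langle F_\mu,F_{\mu'}\rangle_\gamma|\le CnN^{-2s}K^{-2}S+o(1)\le Ch^{2s}S+o(1).$$
Taking $\mu'=\mu$ gives $\|F_\mu\|_\gamma=o(1)$, since $K=O(\sqrt n)$.

Before conditioning, $S$ is Binomial$(K,1/K)$, so $\mathbb E[e^{Ch^{2s}S+o(1)}-1]\to0$. Conditioning costs a factor of at most four. Lemma B.1 now gives $\|\mathbb Ef_\mu^{\otimes n}-f_*^{\otimes n}\|_1\to0$.

### C.4 Separation

Consider $u=\kappa a+u'$ with $a\in\Gamma$, $u'\in E$ and $|u'|\le1$, and let $v\in[1,2]$. Put $\zeta'=h(u_1',\dots,u_p',0)$ and $\zeta''=(0,\dots,0,hv)$. Under $f_\mu$,
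$$\Delta(u,v)=\hat Z(u)\,e^{-v^2/2}\big[\hat V_\mu(\bar a+\zeta'+\zeta'')-\hat V_\mu(\bar a+\zeta')\hat V_\mu(\zeta'')\big].$$
By (6), $|\hat Z(u)|\asymp N^{-s}J^{-p/2}$. Write $\vartheta_a=\hat\mu(\bar a+\zeta')$. By Lemma C.2 and Taylor's theorem, the bracket equals
$$c_0e^{-Q(\zeta'+\zeta'')}\big[\exp(\lambda\vartheta_ae^{ihv})-\exp(\lambda\vartheta_a)\big]+O(h^{D+1}).$$
The main term has modulus at least $ch|\vartheta_a|$. For each $u'$, orthogonality of characters gives $\sum_{a\in\Gamma}|\vartheta_a|^2=J^p/K$. Integrating over these disjoint regions yields
$$\delta(P)\ge chN^{-s}K^{-1/2}-Ch^{D+1}N^{-s}\ge c'\,n^{-\frac{4s+p}{8s+4p}-(1+s)\tau}.$$
Since $\tau$ is arbitrary, this completes the proof of Theorem 4.1. $\square$

## D Proof of Theorem 4.3

**(a)** Centre $W$ and write $W=A\varepsilon$, with standardized sources and columns $(a_j,b_j)^\top$. As in Section 4.3, $\|A\|,\|A^{-1}\|\le C$ and (2) holds. We have
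$$(\mathbb EX^2Y,\ \mathbb EXY^2)^\top=A\,\big(a_jb_j\,\mathbb E\varepsilon_j^3\big)_{j=1,2}.$$
This vector therefore has norm at least $ct$, where $t=\max_j|a_jb_j|$. It vanishes under independence, and its sample version has error $O_P(n^{-1/2})$ uniformly over $\mathcal P$. It thus suffices to prove $\delta(P)\le Ct\log(1/t)$ for small $t$.

Each column of $A$ has an entry of size $O(t)$. These entries lie in different rows, because $A$ is well conditioned. Setting them to zero gives a matrix $A_0$ such that $A_0\varepsilon$ has independent coordinates. Its density is $f_0(w)=|\det M|\,f(Mw)$, with $M=AA_0^{-1}=I+O(t)$.

On the ball of radius $C\log(1/t)$, the bound $\|\nabla f\|_2\le C$ shows that $f-f_0$ has $L^2$ norm $O(t\log(1/t))$. Outside this ball both densities have $L^2$ norm $O(t)$, by boundedness and the tail condition.

The c.f.s of the two $X$-marginals differ by at most $Ct|u|\,|\hat\varepsilon_j(a_ju)|$, where $a_j$ is the retained entry. By (2) this has $L^2$ norm $O(t)$. The same holds for $Y$. The triangle inequality gives the claim.

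**(b)** Assume $\tau$ is small. Use Appendix B.2 with $k=2$ and with $s'=s+\tau$ in place of $s$. Take
$$h=1/\lceil n^{\tau'}\rceil,\qquad\kappa=2\pi/h,\qquad J=\lceil n^{1/(2s'+1)}\rceil,$$
where $\tau'>0$ is sufficiently small in terms of $s$ and $\tau$. The quantity $x$ in (4) tends to zero. So the mixture of the sample laws of $Z$ is at $L^1$ distance $o(1)$ from the sample law of $G\sim\mathcal N(0,I_2)$.

*The sources.* Place the axes of $E$ along $b=(1,2,-3)$ and $b'=(5,-4,-1)$. These vectors are orthogonal, and neither is orthogonal to $a^\circ=(-12,3,9)$.

Fix $D\ge3/\tau'$. By Lemma C.1 and scaling, there are independent, centred, finitely supported integer variables $\chi_0,\chi_1,\chi_2$ with:

- a common variance;
- third cumulants $c_1/(b_jb_j')$, for some $c_1\ne0$;
- vanishing cumulants of orders $4,\dots,D$.

The vector $V=\Pi\chi$ has uncorrelated coordinates. Its mixed third cumulants are multiples of $\Sigma b=0$ and $\Sigma b'=0$. Hence $V$ has the same moments through order $D$ as the vector $V^\circ$ with the same marginals and independent coordinates.

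Fix a skewed density $f_1\in C_c^\infty(\mathbb R)$. Let $U_1$ and $U_2$ be independent and supported on $h^2|b|\mathbb Z$ and $h^2|b'|\mathbb Z$, with weights proportional to $f_1$. The alternatives and the null are
$$W=U+h(Z+V),\qquad W_*=U+h(G+V^\circ),$$
with independent summands. The five sources of $W$ are $U_1$, $U_2$ and the three sums $\varepsilon_j+\chi_j$. The two sources of $W_*$ are its independent coordinates. All their skewnesses converge to nonzero limits, uniformly in $\sigma$. This determines $c_*$.

*Indistinguishability.* The density of $U+hG$ is a normalized Riemann sum, with mesh $O(h^2)$, for the convolution of $f_1\otimes f_1$ with $\mathcal N(0,h^2I_2)$. The integrand is smooth and compactly supported, and each derivative costs a factor $O(1/h)$. By Poisson summation, the error and its derivatives are negligible in $L^1$ and $L^\infty$. Every fixed derivative of this density is therefore bounded in both norms.

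By Taylor's theorem and the matching moments, $U+h(G+V)$ and $W_*$ are at $L^1$ distance $O(h^{D+1})=o(1/n)$. Scaling and adding independent noise cannot increase distances. So the mixture of the sample laws of $W$ is at distance $o(1)$ from the sample law of $W_*$.

*Membership in $\mathcal P$.* By Lemma B.2, the densities of $hZ$ and $hG$ differ by $O(h^{-2}n^{-c})$ in supremum norm and by $O(h^{-s-1}N^{-\tau})$ in $\|\cdot\|_{(s)}$. Both bounds tend to zero for small $\tau'$. The marginals differ negligibly, as in Appendix B.3. Convolution preserves these bounds, and the exponential moments stay bounded. Together with the bounds for $U+hG$, this puts all the laws in $\mathcal P$.

*Separation.* For each of the $J^2$ points $a\in I$ with $\Sigma a=0$, put $\xi_a=\kappa a/h$. By construction,
$$\xi_a\cdot U\in2\pi\mathbb Z,\qquad\xi_a\cdot hV\in2\pi\mathbb Z.$$
On a small disc of fixed radius around $\xi_a$, the c.f. of $U+hV$ therefore has modulus at least $1/2$. There the c.f. of $hZ$ has modulus at least $N^{-s'}/(2J)$, while its marginal c.f.s are negligible. Summing over the discs gives
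$$\delta(P)\ge cN^{-s'}\ge c'\,h^{s'}n^{-s'/(2s'+1)}.$$
Since $s'/(2s'+1)\le r_2+\tau/4$, this is at least $n^{-r_2-\tau}$ for small $\tau'$ and large $n$. $\square$
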